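# CENTROID COMPLEXITY: THE PUBLIC INFORMATION NEEDED FOR LEARNING IN LARGE-SCALE POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper asks how much public information the players of a large game need in order to coordinate. Empirical centroid fictitious play (ECFP) and mean-centric equilibrium (MCE) rest on the idea that little information is needed when a game is governed by aggregates. We prove a converse. Each player has $m$ actions and a utility equal to a bounded private term plus a commonly known term with bounded differences. Suppose that, for all private terms, an omniscient coordinator can bring the expected per-player potential within $\varepsilon$ of its maximum by broadcasting $b$ bits. Then the common term is determined, up to $O(\varepsilon^{1/3})$ per player, by $2^{O(1+b\varepsilon^{-4/3}\log m)}$ weighted centroids. Moreover, one poll of $O((b+1)\varepsilon^{-8/3}\log^2m)$ random players can replace the coordinator, with expected loss $O(\varepsilon^{1/3})$. The exponent $1/3$ is optimal. If the total influence on each player is also bounded, the number of centroids likewise governs the information needed for small average regret. A sampled form of ECFP then matches every broadcast scheme in every such game, up to a polynomial change of accuracy and factors independent of the number of players. For games of bounded influence with fixed $m$, we also characterize when all MCE are approximate Nash equilibria in this sense.

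## I. INTRODUCTION

A player in a large population cannot follow the behavior of every opponent. Learning rules for large games therefore give all players a short common summary of play. This raises a basic question: in which games can a short summary suffice, and what should it contain?

Fictitious play converges in identical-interest games [1], but it requires one empirical distribution per opponent. Empirical centroid fictitious play (ECFP) [2] replaces these distributions by their average. Swenson, Kar and Xavier [3] showed that ECFP approaches the set of mean-centric equilibria (MCE) when each utility is a private term plus a common permutation-invariant term. A version with several classes of players is studied in [4]. The paper [3] closes by asking for which games MCE approximate Nash equilibria (NE).

Many results show that aggregate structure is *sufficient* for coordination with little information. Examples include summarization and aggregative games [5], [6], games with nearly homogeneous groups [7], and allocation problems whose prices can be learned from a sample [8]. Cummings et al. [9] introduced *coordination complexity*, the number of bits that an omniscient coordinator must broadcast. They proved upper bounds for separable convex programs and routing games, and lower bounds for matching.

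Two earlier results point toward *necessity*. Nisan and Segal [10] showed that a protocol which determines an efficient allocation also reveals supporting prices. Their argument needs the transcript to certify the allocation, which a coordinator's message need not do. Blais and Yoshida [11] showed that a property testable with a constant number of random samples is essentially symmetric within constantly many classes (see also [12]). They start from a sampling algorithm. Here the message is an arbitrary function of all private data, and the sampling algorithm is part of the conclusion.

We measure a game by its *centroid complexity*, the logarithm of the number of weighted averages that approximately determine its common term. We keep the additive form of utility from [3], with bounded private terms and a common term of bounded differences, and we drop permutation invariance. Guarantees are required for all private terms. The paper makes three contributions.

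(i) For approximate maximization of the potential, broadcast length, poll size and centroid complexity are equivalent, up to a change of accuracy and factors independent of the number of players (Theorem 1). Passing from a broadcast to a poll changes the accuracy from $\varepsilon$ to $O(\varepsilon^{1/3})$, and this is sharp (Theorem 2).

(ii) Under bounded total influence, centroid complexity also characterizes the information needed for small average regret. A sampled ECFP attains the bound, up to a polynomial change of accuracy and factors independent of the number of players (Theorem 3).

(iii) Under bounded influence and with a fixed number of actions, all MCE have vanishing average regret exactly when the game is asymptotically of the form assumed in [3] (Theorem 4). A bounded broadcast of any kind suffices exactly when this holds, to each accuracy, with boundedly many classes (Corollary 1).

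These results concern public information. They do not address computation time or rules in which players observe their neighbors privately.

Section II fixes the model. Section III recalls ECFP and extends it to weighted centroids. Section IV proves the main result, its sharpness, and its counterpart for NE. Section V treats MCE, and Section VI gives conclusions.

## II. PRELIMINARIES

There are $n$ players. Two assumptions are in force throughout.

**A. 1.** *Every player has the action set $Y=\{1,\dots,m\}$, where $m\ge2$.*

**A. 2.** *Utilities have the form $u_i(y)=f_i(y_i)+\phi(y)$. The type $f_i\in[-1,1]^m$ is known only to player $i$. The function $\phi$ is commonly known, and it changes by at most $1$ when one player changes action.*

For $i\ne j$, let $\lambda_{ij}$ be the largest value of
$$|\phi(a,c,y_{-ij})-\phi(a',c,y_{-ij})-\phi(a,c',y_{-ij})+\phi(a',c',y_{-ij})|,$$
where $a,a'$ are actions of $i$ and $c,c'$ are actions of $j$. The next assumption is used only where stated.

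**A. 3.** *For an integer $L\ge1$, every player $i$ satisfies $\sum_{j\ne i}\lambda_{ij}\le L$.*

It holds, for example, for pairwise interactions on any network with weights of bounded total size at each player.

Let $\Delta$ be the simplex of mixed strategies, whose vertices are identified with actions. For arrays $v,x\in\mathbb R^{n\times m}$, put
$$\langle v,x\rangle=\frac1n\sum_i v_i\cdot x_i,\qquad \|v\|=\frac1n\sum_i\max_a|v_i(a)|.$$
Thus $|\langle v,p-p'\rangle|\le2\|v\|$ for $p,p'\in\Delta^n$. For a list $S$ of players, $\langle v,x\rangle_S$ is the same average taken over $S$. We write $\log$ for $\log_2$. Constants in $O(\cdot)$ are absolute.

The per-player potential and its maximum are
$$P_f(p)=\langle f,p\rangle+\Phi(p),\qquad V(f)=\max_pP_f(p),\qquad\text{where }\Phi(p)=\tfrac1n\mathbb E_{y\sim p}\phi(y).$$
The *loss* of $p$ is $V(f)-P_f(p)$, which lies in $[0,3]$. Profiles of zero loss are NE.

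Let $g_i(p)(a)=\mathbb E_{y\sim p}[\phi(a,y_{-i})-\phi(1,y_{-i})]\in[-1,1]$. The *Nash gap*
$$R_f(p)=\max_{x\in\Delta^n}\langle f+g(p),x-p\rangle$$
is the average over players of the gain from a best unilateral deviation.

By multilinearity,
$$\Phi(p')-\Phi(p)=\int_0^1\langle g(p+\theta(p'-p)),p'-p\rangle\,d\theta. \tag{1}$$
Let $d_j$ be the total variation distance between $p_j$ and $p'_j$. Changing one opponent at a time gives
$$\big|g_i(p')(a)-g_i(p')(a')-g_i(p)(a)+g_i(p)(a')\big|\le\sum_{j\ne i}\lambda_{ij}d_j. \tag{2}$$
Substituting in (1),
$$|\Phi(p')-\Phi(p)-\langle g(p),p'-p\rangle|\le\frac1{2n}\sum_{i\ne j}\lambda_{ij}d_id_j. \tag{3}$$

We use a standard consequence of Hoeffding's lemma. If each of $X_1,\dots,X_M$ is an average of $r$ independent variables with values in $[-1,1]$, then
$$\mathbb E\max_j(X_j-\mathbb EX_j)\le\sqrt{2\ln M/r}. \tag{4}$$
With absolute values, the same holds with $2M$ in place of $M$.

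We compare two ways of informing the players. Both may be tailored to $\phi$.

A *$b$-bit scheme* has a public random seed $\omega$, independent of $f$. A coordinator sees $f$ and $\omega$ and announces one of at most $2^b$ messages $z$. Player $i$ then uses a strategy $\sigma_i(f_i,z,\omega)\in\Delta$. This is the model of [9], with public randomness and player-dependent responses allowed. It includes every learning procedure in which players learn about one another only through $b$ commonly observed bits, since the coordinator can announce the transcript.

A *poll of size $s$* draws $s$ players independently and uniformly and publishes their names and types. Each player chooses a strategy from this information and her own type.

A scheme or poll *has loss $\varepsilon$* if, for every $f$, the expected loss of the resulting profile is at most $\varepsilon$. *Having Nash gap $\varepsilon$* is defined in the same way.

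## III. EMPIRICAL CENTROID FICTITIOUS PLAY

### A. Class Centroids

Given a partition of the players into $K$ classes, let $\Pi$ replace each row of an array by the average over its class. In ECFP, players with empirical distributions $q(t)$ best respond to $\Pi q(t)$. A profile $p$ is a *$\Pi$-MCE* if it maximizes $\langle f+g(\Pi p),\cdot\rangle$ over $\Delta^n$ [3], [4].

If $\phi$ is invariant under permutations within classes, then
$$|\Phi(p)-\Phi(p')|\le\frac1{2n}\sum_i\|(\Pi p)_i-(\Pi p')_i\|_1+\sqrt{Km/n}. \tag{5}$$
To see this, draw $y\sim p$ and $y'\sim p'$ independently, and let $\nu,\nu'\in\mathbb Z^{Km}$ count their actions in each class. After a permutation within classes, $y$ and $y'$ differ in $\|\nu-\nu'\|_1/2$ places. The coordinates of $\nu-\nu'$ have total variance at most $2n$, so (5) follows from the Cauchy–Schwarz inequality.

### B. Weighted Centroids

We call $\langle w,p\rangle$, for $w\in[-1,1]^{n\times m}$, a *weighted centroid* of $p$. For a finite nonempty set $W$ of such arrays, put $\|x\|_W=\max_{w\in W}|\langle w,x\rangle|$. The set $W$ is a *centroid system of accuracy $\varepsilon$* if
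$$|\Phi(p)-\Phi(p')|\le\varepsilon+\|p-p'\|_W\qquad\text{for all }p,p'\in\Delta^n. \tag{6}$$

Fix $W$ and $0<\varepsilon\le1$, and let $J=\lceil8\varepsilon^{-2}\ln m\rceil$. Let $\Lambda$ be the set of lists of fewer than $J$ elements of $W\cup(-W)$, so that $|\Lambda|\le(2|W|)^J$. For $\ell=(w^1,\dots,w^j)\in\Lambda$, define a profile $q^\ell$ by
$$q^\ell_i(a)\ \propto\ \exp\Big(\frac\varepsilon4\sum_{l=1}^j\big(f_i(a)+w^l_i(a)\big)\Big). \tag{7}$$
Player $i$ can compute $q_i^\ell$ from $\ell$ and $f_i$. The following proposition is a form of the regularity lemma of [13].

**Proposition 1.** *For every $f$ and $p$, some $\ell\in\Lambda$ satisfies $\langle f,p-q^\ell\rangle+\|p-q^\ell\|_W\le\varepsilon$.*

*Proof:* Let $\ell_0$ be empty. Obtain $\ell_{j+1}$ from $\ell_j$ by appending an element $w^{j+1}\in W\cup(-W)$ that maximizes $\langle w,p-q^{\ell_j}\rangle$.

For each player, (7) is the exponential weights rule with rate $\beta=\varepsilon/4$ and gains in an interval of length $4$. Its regret over $J$ steps is at most $\beta^{-1}\ln m+2\beta J\le\varepsilon J$ [14, Theorem 2.2]. Averaging over players,
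$$\sum_{j=0}^{J-1}\langle f+w^{j+1},p-q^{\ell_j}\rangle\le\varepsilon J.$$
Some term is at most $\varepsilon$. ∎

Let $\mathcal C$ be the set of profiles (7) obtained with $f=0$. Every profile is within $\varepsilon$ of $\mathcal C$ in $\|\cdot\|_W$. For $c\in\mathcal C$, let $a^c$ be the profile of best responses to $c$ under the true types, with ties resolved in favor of the lowest action.

A *panel ECFP process* draws a list $S$ of $s$ independent uniform players, once. Only their actions are observed. It starts from $q(1)=a^{c_0}$ for a fixed $c_0\in\mathcal C$ and, with step sizes $\gamma_t\in(0,1]$, sets
$$c(t)\in\arg\min_{c\in\mathcal C}\max_{w\in W}\big|\langle w,c\rangle-\langle w,q(t)\rangle_S\big|,\qquad q(t+1)=q(t)+\gamma_t\big(a^{c(t)}-q(t)\big). \tag{8}$$
Ties in (8) are resolved by a common rule. If the weights do not depend on the player, all players have the same strategy in $c(t)$. With $\gamma_t=1/(t+1)$, the process is then ordinary ECFP with a sampled and rounded centroid.

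## IV. CENTROID COMPLEXITY

The *centroid complexity* $D(\varepsilon)$ of $\phi$ is the least value of $\log|W|$ over centroid systems of accuracy $\varepsilon$. Since $g(p)=\mathbb E_{y\sim p}\,g(y)$, equation (1) shows that $\{g(y):y\in Y^n\}$ has accuracy $0$. Hence
$$D(\varepsilon)\le n\log m. \tag{9}$$

For permutation-invariant $\phi$, the $2^m$ player-independent sign arrays give $D(\sqrt{m/n})\le m$, by (5). At the other extreme, let $m=2$, match the players in pairs, and let $\phi$ count agreeing pairs. Comparing the uniform profile with a random profile in which all pairs agree, (4) and (6) give $D(1/8)=\Omega(n)$.

The next proposition extracts centroids from an arbitrary scheme. Let $\pi_a$ be the type equal to $1$ at $a$ and $-1$ elsewhere. We call it a *pin*, since it makes $a$ strictly dominant by a margin of at least $1$.

Fix integers $k\ge2$ and $H\ge k^2$. A *test distribution* is a law of $f$ under which the types are independent, each lies in
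$$\Theta_k=\{(j/k)\pi_a:\ 0\le j\le k,\ a\in Y\},$$
and each is a pin with probability at least $1-2k/H$.

**Proposition 2.** *If a $b$-bit scheme has expected loss at most $\eta$ under every test distribution, then*
$$D(19/k+H\eta)\le1+2H^2b\ln(2m).$$

The proof moves the population from one set of pins to another through a queue of intermediate types. At each step we reuse the previous strategies, so the unknown term $\Phi$ cancels. The resulting weights are a discrete version of the integral in the envelope theorem [15].

*Proof:* Let $M\le2^b$ be the number of messages. If $n<2H^2\ln M$, the claim follows from (9). Assume therefore that $\sqrt{2\ln M/n}\le1/H$. Define arrays with entries in $[-1,1]$ by
$$w_i^{z,\omega}(a)=\frac1k\sum_{j=0}^{k-1}\pi_a\cdot\sigma_i\big(\tfrac jk\pi_a,z,\omega\big). \tag{10}$$

*Step 1: a path of type profiles.* Fix $p,p'\in\Delta^n$. Draw $y\sim p$, $y'\sim p'$, and $U_1,\dots,U_n$ uniform on $\{1,\dots,H\}$, independently of each other and of $\omega$. For an integer $t$, let $j_i(t)=t+k-U_i$ and
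$$f_i^t=\begin{cases}\min\{j_i(t)/k,\,1\}\,\pi_{y_i},&j_i(t)\ge0,\\ \min\{|j_i(t)|/k,\,1\}\,\pi_{y'_i},&j_i(t)<0.\end{cases}$$
The law of each $f^t$ is a test distribution. All players are pinned to $y'$ at $t=1-2k$, and to $y$ at $t=H$. At these times $V$ equals $1+\Phi(y')$ and $1+\Phi(y)$ respectively. Hence
$$\Phi(p')-\Phi(p)=\sum_{t=1-2k}^{H-1}\delta_t,\qquad\delta_t=\mathbb E\big[V(f^t)-V(f^{t+1})\big]. \tag{11}$$

The difference $f_i^t-f_i^{t+1}$ equals $\pi_{y_i'}/k$ when $-k\le j_i(t)\le-1$. It equals $-\pi_{y_i}/k$ when $0\le j_i(t)\le k-1$, and it is zero otherwise. Since $|V(f)-V(f')|\le\|f-f'\|$, we always have $\delta_t\le2/H$. The $4k-2$ terms of (11) with $t\notin[0,H-2k]$ therefore contribute at most $8k/H\le8/k$.

*Step 2: the remaining terms are almost linear in $p'-p$.* Let $0\le t\le H-2k$, and let $z_t$ be the message sent at $(f^t,\omega)$. Evaluating $P_{f^{t+1}}$ at the profile $\sigma(f^t,z_t,\omega)$ gives
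$$\delta_t\le\eta+\mathbb EX_{z_t},\qquad X_z=\langle f^t-f^{t+1},\sigma(f^t,z,\omega)\rangle.$$

Fix $z$ and condition on $\omega$. Then $kX_z$ is an average of $n$ independent variables in $[-1,1]$. Also, $j_i(t)$ takes each of the values $-k,\dots,k-1$ with probability $1/H$.

The nonnegative values contribute exactly $-\langle w^{z,\omega},p\rangle/H$ to the mean of $X_z$. The negative values contribute the corresponding expression for $p'$, with the opposite sign and with the sum in (10) taken over $1,\dots,k$. This shift changes each weight by at most $2/k$. Thus
$$\mathbb E[X_z\mid\omega]\le\frac1H\Big(\langle w^{z,\omega},p'-p\rangle+\frac2k\Big).$$

By (4), $\mathbb E\max_z(X_z-\mathbb E[X_z\mid\omega])\le1/(kH)$. So, however $z_t$ depends on the types,
$$\delta_t\le\eta+\frac1H\Big(\mathbb E\langle w^{z_t,\omega},p'-p\rangle+\frac3k\Big).$$
Let $\bar w=\mathbb Ew^{z_t,\omega}$, where now $t$ is also random, independent and uniform on $\{0,\dots,H-2k\}$. Summing in (11),
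$$\Phi(p')-\Phi(p)\le\frac{11}k+H\eta+|\langle\bar w,p'-p\rangle|. \tag{12}$$

*Step 3: few weights suffice.* Let $\mathcal K$ be the set of arrays $\bar w$ obtained as $p,p'$ vary. We cover it using Maurey's sampling argument [16]. Put $r=\lceil2k^2\ln(2m)\rceil$.

For a given $\bar w$, take $r$ independent copies $(z^l,\omega^l)$ of the pair defining it. Applying (4) to each player,
$$\mathbb E\Big\|\frac1r\sum_{l=1}^rw^{z^l,\omega^l}-\bar w\Big\|\le\frac1k.$$
By Markov's inequality, with probability at least $1/2$ the array $\bar w$ is within $2/k$ of the set
$$\Big\{\frac1r\sum_{l=1}^rw^{\zeta_l,\omega^l}:\ \zeta_1,\dots,\zeta_r\text{ are messages}\Big\}.$$
This random set has at most $M^r$ elements, and its law does not depend on $\bar w$.

Consider a finite subset of $\mathcal K$ with pairwise distances greater than $4/k$. Some realization of the random set is within $2/k$ of at least half its points, and no element is that close to two of them. The subset therefore has at most $2M^r$ points.

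Let $W$ be a maximal such subset. Every $\bar w$ is within $4/k$ of $W$, so the last term of (12) is at most $\|p-p'\|_W+8/k$. Exchanging $p$ and $p'$ gives (6) with accuracy $19/k+H\eta$. Finally, $\log|W|\le1+rb\le1+2H^2b\ln(2m)$. ∎

### A. Main Result

**Theorem 1.** *Assume A.1–A.2, and let $0<\varepsilon\le1$.*

*(i) If a $b$-bit scheme has loss $\varepsilon$, then*
$$D(40\varepsilon^{1/3})\le1+2b\,\varepsilon^{-4/3}\ln(2m).$$
*If a poll of size $s$ has loss $\varepsilon$, the same holds with $b=s\log(m\varepsilon^{-1/3}+1)$.*

*(ii) There is a scheme without a seed that has loss $2\varepsilon$ and uses $O((D(\varepsilon)+1)\varepsilon^{-2}\log m)$ bits. There is a poll with loss $4\varepsilon$ and size $O((D(\varepsilon)+1)\varepsilon^{-4}\log m)$.*

*(iii) If a $b$-bit scheme has loss $\varepsilon$, then a poll of size $O((b+1)\varepsilon^{-8/3}\log^2m)$ has loss $160\varepsilon^{1/3}$.*

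*Proof:* (i) Since $D(1)=0$, we may assume $\varepsilon\le1/8$. Apply Proposition 2 with $k=\lfloor\varepsilon^{-1/3}\rfloor$ and $H=k^2$. The accuracy is at most $20/k\le40\varepsilon^{1/3}$.

The proposition involves only types in $\Theta_k$. On these types, a poll is a scheme whose seed is the list of polled players and which has at most $(km+1)^s$ messages. This gives the second assertion.

(ii) Let $W$ attain $D(\varepsilon)$, and apply Proposition 1 to a maximizer $p$ of $P_f$. By (6), the resulting list satisfies
$$V(f)-P_f(q^\ell)\le\langle f,p-q^\ell\rangle+\varepsilon+\|p-q^\ell\|_W\le2\varepsilon. \tag{13}$$
Announcing $\ell$ takes at most $J(D(\varepsilon)+1)$ bits.

For a poll $S$, let
$$Z=\max_{\ell\in\Lambda,\ v\in W\cup\{f\}}\big|\langle v,q^\ell\rangle_S-\langle v,q^\ell\rangle\big|.$$
By (4), a poll of the stated size has $\mathbb EZ\le\varepsilon/4$. From the published types, every player can compute
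$$\widehat P(\ell)=\langle f,q^\ell\rangle_S+\max_{x\in\Delta^n}\Big[\Phi(x)-\max_{w\in W}\big|\langle w,x\rangle-\langle w,q^\ell\rangle_S\big|\Big].$$
Taking $x=q^\ell$ for the lower bound and using (6) for the upper bound,
$$P_f(q^\ell)-2Z\le\widehat P(\ell)\le P_f(q^\ell)+\varepsilon+2Z.$$
The players use $q^\ell$ for the first maximizer of $\widehat P$ in a fixed order. By (13), the loss is at most $3\varepsilon+4Z$, whose mean is at most $4\varepsilon$.

(iii) If $40\varepsilon^{1/3}\le1$, combine (i) and (ii). Otherwise the claim holds because no loss exceeds $3$. ∎

### B. Sharpness of the Exponent

The cube root reflects a real advantage of the coordinator.

**Theorem 2.** *Fix $0<\rho\le1/160$. For all sufficiently large $n$, there is a function $\phi$ satisfying A.1–A.2 with $m=2$ and with the following properties. A scheme of $O(\log(1/\rho))$ bits has loss $810\rho^3$. Every poll of at most $n/20$ players has expected loss at least $\rho/40$ for some $f$, even if the polled players are chosen adaptively.*

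*Proof:* Call the actions $0$ and $1$. Split the players into a set $Q$ of size $\lfloor\rho n\rfloor$ and a set $I$ of size $n'\ge n/2$.

The binary entropy of $1/10$ is less than $1/2$. By the Gilbert–Varshamov bound, there is thus a binary linear code of length $n'$, dimension $\lfloor n'/2\rfloor$ and distance greater than $n'/10$. Let $E\subset\{0,1\}^I$ be its dual. Any $\lfloor n'/10\rfloor$ coordinates of a uniform element of $E$ are independent and uniform. By a union bound, a uniform word is at Hamming distance at least $n'/10$ from $E$ with probability $1-o(1)$.

Define
$$x(y)=\frac1n\Big(\sum_iy_i-\frac{n'}2\Big),\qquad \chi(x)=\max\Big\{0,\rho-\frac{x^2}\rho\Big\},$$
$$\zeta(y)=\min\Big\{1,\frac{10\operatorname{dist}(y_I,E)}{n'}\Big\},\qquad \Phi(y)=-\tfrac18\big(1+\zeta(y)\big)\chi(x(y)).$$
The function $\chi$ is $2$-Lipschitz, and one change of action moves $\zeta$ by at most $20/n$. So $\phi=n\Phi$ has differences at most $(4+20\rho)/8\le1$.

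*The scheme.* Let $y^*$ be a pure maximizer of $P_f$. Let $y^\circ$ be any profile with the same number of ones, placed on players with the largest values of $f_i(1)-f_i(0)$. We claim that $y^\circ$ has loss at most $800\rho^3+1/n$.

Write $x=x(y^*)=x(y^\circ)$ and $r=\rho-|x|$. We have $\langle f,y^\circ\rangle\ge\langle f,y^*\rangle$, so the claim is clear if $r\le0$. Otherwise, let the two profiles differ in $2dn$ places. Since $\chi(x)\le2r$,
$$V(f)-P_f(y^\circ)\le\min\{r/4,\ 10rd\}. \tag{14}$$

Put $\delta=\lfloor n\min\{d,r\}\rfloor/n$. Form $y^+$ from $y^*$ by changing $\delta n$ zeros to ones, and $y^-$ by changing $\delta n$ ones to zeros. In both cases, change only places where $y^*$ and $y^\circ$ differ. By the choice of $y^\circ$, we have $\langle f,y^++y^--2y^*\rangle\ge0$.

Both points $x\pm\delta$ lie in $[-\rho,\rho]$. Moreover, $\chi(x\pm\delta)\le4r$ and $|\zeta(y^\pm)-\zeta(y^*)|\le20\delta$. Optimality of $y^*$ now gives
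$$0\ge\Phi(y^+)+\Phi(y^-)-2\Phi(y^*)\ge\frac{\delta^2}{4\rho}-20r\delta.$$
Hence $\min\{d,r\}\le80\rho r+1/n$. If $r\le d$, this forces $r\le2/n$. If $d<r$, it gives $10rd\le800\rho^3+1/n$. In both cases the claim follows from (14).

All types are first rounded toward zero to multiples of $\rho^3$, which costs at most $2\rho^3$. For the rounded types, the coordinator announces the threshold defining $y^\circ$ and, to within $\rho^3$, the fraction of tied players who should play $1$. Tied players randomize accordingly. There are $O(\rho^{-6})$ messages.

The realized profile is within expected Hamming distance $n\rho^3+\sqrt n$ of some admissible $y^\circ$, and each change of action moves the potential by at most $3/n$. The total loss is at most $805\rho^3+O(n^{-1/2})$.

*The lower bound.* Give each player in $Q$ the type $f_i(0)=0$, $f_i(1)=-3/16$. Pin the players in $I$ to a random word $\xi$. In case $0$, the word is uniform on $E$. In case $1$, it is uniform on $\{0,1\}^I$.

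An adaptive poll of at most $n/20$ players has the same law in both cases. So does the number $\theta n$ of players in $Q$ who choose $1$, where $0\le\theta\le\rho$.

Resetting the actions in $I$ to $\xi$ cannot decrease $P_f$. After this reset, $\mathbb E|x-\theta|=o(1)$ by pairwise independence, and $\zeta=j$ with probability $1-o(1)$ in case $j$. The expected potential in case $j$ is therefore at most $n'/n+\mathbb Ev_j(\theta)+o(1)$, where
$$v_j(\theta)=-\tfrac3{16}\theta-\tfrac{1+j}8\chi(\theta).$$
For every $\theta\in[0,\rho]$,
$$v_0(\theta)+v_1(\theta)=-\tfrac38\rho-\tfrac38\theta(1-\theta/\rho)\le-\tfrac38\rho.$$
On the other hand, $v_0(0)+v_1(\rho)=-\tfrac5{16}\rho$, and these two values are attainable up to $o(1)$. The two expected losses sum to at least $\rho/16-o(1)$, so one of them exceeds $\rho/40$. ∎

### C. Learning Nash Equilibria

Under A.3, a conjecture that predicts the potential also predicts the players' incentives. The proof is the usual Landau–Kolmogorov interpolation. Write $q_{\tau,x}=(1-\tau)q+\tau x$.

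**Proposition 3.** *Assume A.1–A.3, and let $q,c\in\Delta^n$ and $\kappa>0$. Suppose that, for each $\tau\in[0,1]$, the quantity $\Phi(q_{\tau,x})-\Phi(c_{\tau,x})$ varies by at most $2\kappa$ as $x$ ranges over $\Delta^n$. If $a\in\Delta^n$ is a profile of best responses to $c$, then*
$$R_f(q)\le\langle f+g(q),a-q\rangle+4\sqrt{L\kappa}.$$

*Proof:* Let $x$ attain $R_f(q)$. Since $\langle f+g(c),x-a\rangle\le0$,
$$R_f(q)\le\langle f+g(q),a-q\rangle+\langle g(q)-g(c),x-a\rangle.$$
By (3), $\Phi(q_{\tau,x})-\Phi(q_{\tau,a})$ is within $L\tau^2$ of $\tau\langle g(q),x-a\rangle$, and likewise for $c$. The last term above is thus at most $2\kappa/\tau+2L\tau$. If $\kappa\le L$, take $\tau=\sqrt{\kappa/L}$. Otherwise use the trivial bound $4$. ∎

**Theorem 3.** *Assume A.1–A.3.*

*(i) If $k\ge2$ is an integer and a $b$-bit scheme has Nash gap $L^{-2}k^{-4}$, then*
$$D(23/k)\le1+2L^2k^6b\ln(2m).$$

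*(ii) For $0<\varepsilon\le1$, there is a panel ECFP process with panel size $O((D(\varepsilon)+1)\varepsilon^{-4}\log m)$ such that, for all $f$, all $T$ and all deterministic step sizes,*
$$\mathbb E\sum_{t=1}^T\gamma_tR_f(q(t))\le8\sqrt{L\varepsilon}\sum_{t=1}^T\gamma_t+3+\frac L2\sum_{t=1}^T\gamma_t^2. \tag{15}$$

*(iii) There is an absolute constant $C$ with the following property. Let $0<\eta\le1$, and suppose some $b$-bit scheme has Nash gap $\eta^8/(CL^6)$. Then a panel ECFP process with constant step size and panel size $O((b+1)L^{12}\eta^{-20}\log^2m)$ has expected time-averaged Nash gap at most $\eta$ after $O(L/\eta^2)$ rounds, for every $f$.*

*Proof:* (i) Let $F$ be the set of players whose type is not a pin, and let $y^*$ be a pure maximizer of $P_f$. It agrees with every pin. For any $p$, let $d_i$ be the total variation distance between $p_i$ and $y_i^*$. A pinned player gains at least $d_i$ by deviating, so $\sum_{i\notin F}d_i\le nR_f(p)$. By (3),
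$$V(f)-P_f(p)\le R_f(p)+\frac1{2n}\sum_{i\ne j}\lambda_{ij}d_id_j\le(1+L)R_f(p)+\frac1{2n}\sum_{\substack{i,j\in F\\ i\ne j}}\lambda_{ij}.$$
Under a test distribution, the last term has mean at most $2Lk^2/H^2$. With $H=Lk^3$, the scheme's expected loss is therefore at most $4/(Lk^4)$. Proposition 2 gives the claim.

(ii) Let $W$ attain $D(\varepsilon)$, and put
$$Z=\max_{w\in W,\ c\in\mathcal C}\big|\langle w,a^c\rangle_S-\langle w,a^c\rangle\big|.$$
The profiles $a^c$ do not depend on $S$. By (4), a panel of the stated size has $\mathbb EZ\le\varepsilon$.

Every $q(t)$ is a convex combination of the profiles $a^c$. The panel therefore estimates all its weighted centroids to within $Z$, at all times. By Proposition 1 and (8), $\|q(t)-c(t)\|_W\le\varepsilon+2Z$.

By (6), Proposition 3 applies to $q(t)$ and $c(t)$ with $\kappa=2\varepsilon+2Z$. Together with (3), it gives
$$P_f(q(t+1))-P_f(q(t))\ge\gamma_t\big(R_f(q(t))-4\sqrt{L\kappa}\big)-\tfrac L2\gamma_t^2.$$
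The sum of the left side over $t$ is at most $3$, and $\mathbb E\sqrt\kappa\le2\sqrt\varepsilon$. This proves (15).

(iii) Take $\varepsilon=\eta^2/(144L)$, $\gamma_t=\sqrt{\varepsilon/L}$ and $T=\lceil1/\varepsilon\rceil$. By (15), the expected average gap is at most $12\sqrt{L\varepsilon}=\eta$. To bound the panel size, apply (i) with $k=\lceil23/\varepsilon\rceil=O(L/\eta^2)$. ∎

Stopped at a uniformly random time in $\{1,\dots,T\}$, panel ECFP is itself a scheme with $Ts\log m$ bits. Parts (i) and (ii) thus bound the information needed for a small Nash gap from both sides in terms of $D$.

## V. MEAN-CENTRIC EQUILIBRIUM

We now return to the question of [3]. For a partition $\Pi$, let $G(\Pi)$ be the supremum of $R_f(p)$ over all $f$ and all $\Pi$-MCE $p$. Let
$$\alpha(\Pi)=\inf_{h,\psi}\ \max_y\ \frac1n\Big|\phi(y)-\sum_ih_i(y_i)-\psi(y)\Big|,$$
where $h$ is any array and $\psi$ is invariant under permutations within classes. For a single class, $\alpha(\Pi)$ measures the distance from the utility form assumed in [3], since each $h_i$ acts strategically as a private term.

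**Theorem 4.** *Assume A.1–A.3. For every partition $\Pi$ with $K$ classes,*
$$G(\Pi)\le4\sqrt{L\big(4\alpha(\Pi)+\sqrt{Km/n}\big)},\qquad\alpha(\Pi)\le15\,m^{3/2}\sqrt{L\,G(\Pi)}.$$
*In particular, if $K,L,m$ are fixed and $n\to\infty$, then $G(\Pi)\to0$ if and only if $\alpha(\Pi)\to0$.*

*Proof:* For the first inequality, take $h,\psi$ with error $\alpha$. Moving the class averages of $h$ into $\psi$, we may assume $\Pi h=0$. Let $\bar\phi$ be the average of $\phi$ over permutations within classes, and let $\bar\Phi$ be its per-player mixed extension. Averaging the error bound gives $|\bar\phi-\psi|\le\alpha n$. Hence
$$|\Phi(x)-\langle h,x\rangle-\bar\Phi(x)|\le2\alpha\qquad\text{for all }x\in\Delta^n.$$

Let $p$ be a $\Pi$-MCE and $c=\Pi p$. The profiles $p_{\tau,x}$ and $c_{\tau,x}$ have the same class centroids, and $\bar\phi$ satisfies (5). So $\Phi(p_{\tau,x})-\Phi(c_{\tau,x})$ is within $4\alpha+\sqrt{Km/n}$ of $(1-\tau)\langle h,p-c\rangle$, which does not depend on $x$. Apply Proposition 3 with $q=a=p$.

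For the second inequality, write $G=G(\Pi)$. We first show that
$$\beta:=\sup_p\|g(p)-g(\Pi p)\|\le3\sqrt{mLG}. \tag{16}$$
Suppose all entries of $p$ are at least $\tau/m$. For $f=-g(\Pi p)$, the profile $p$ is a $\Pi$-MCE. The array $v=g(p)-g(\Pi p)$ has $v_i(1)=0$, so
$$G\ge\frac1n\sum_i\sum_ap_i(a)\Big(\max_{a'}v_i(a')-v_i(a)\Big)\ge\frac\tau m\|v\|.$$

Let $\mu$ be the uniform profile. For general $p$, apply this bound to $(1-\tau)p+\tau\mu$ and use (2). This gives $\beta\le mG/\tau+2L\tau$ for all $\tau\in(0,1]$. Take $\tau=\sqrt{mG/L}$, or let $\tau\to0$ if $G=0$. If that value exceeds $1$, use $\beta\le2$. This proves (16).

Now let $c=\Pi p$ and $d=p-c$. The profiles $c+\theta d$ for $0\le\theta\le1$, and $\mu+\theta d$ for $0\le\theta\le1/m$, lie in $\Delta^n$. Their images under $\Pi$ are $c$ and $\mu$. By (1),
$$|\Phi(x+\theta d)-\Phi(x)-\theta\langle g(x),d\rangle|\le2\beta\theta\qquad\text{for }x\in\{c,\mu\}, \tag{17}$$
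with $\theta$ in the respective range.

The map $\Pi$ sends the segment from $\mu+d/m$ to $c+d/m$ onto the parallel segment from $\mu$ to $c$. By (1) again,
$$\big|\Phi(c+d/m)-\Phi(\mu+d/m)-\Phi(c)+\Phi(\mu)\big|\le2\beta.$$
Combining this with (17) at $\theta=1/m$ gives $|\langle g(c)-g(\mu),d\rangle|\le(2m+4)\beta$. Then (17) at $x=c$, $\theta=1$ gives
$$\big|\Phi(p)-\langle g(\mu),p\rangle-\big[\Phi(\Pi p)-\langle g(\mu),\Pi p\rangle\big]\big|\le(2m+6)\beta\le5m\beta.$$
On pure profiles, the bracket is invariant under permutations within classes. Taking $h=g(\mu)$ and using (16) completes the proof. ∎

**Corollary 1.** *Consider a sequence of common terms $\phi_n$ satisfying A.1–A.3 with fixed $m$ and $L$. The following are equivalent, where "bounded" means bounded uniformly in $n$.*

*(a) For every $\varepsilon>0$, schemes with a bounded number of bits have Nash gap $\varepsilon$.*

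*(b) For every $\varepsilon>0$, $D(\varepsilon)$ is bounded.*

*(c) For every $\varepsilon>0$, there are partitions with a bounded number of classes and $\alpha(\Pi)\le\varepsilon$.*

*(d) For every $\varepsilon>0$, there are partitions with a bounded number of classes and $G(\Pi)\le\varepsilon$.*

*Proof:* Theorem 3 and the remark following it show that (a) and (b) are equivalent.

Assume (b), and let $W$ attain $D(\varepsilon)$. Divide $[-1,1]$ into $\lceil2/\varepsilon\rceil$ equal intervals. Place $i$ and $j$ in the same class when $w_i(a)$ and $w_j(a)$ lie in the same interval for all $w\in W$ and all $a$. There are at most $\lceil2/\varepsilon\rceil^{m|W|}$ classes, and $\|p-\Pi p\|_W\le\varepsilon$ for all $p$. By (6), $|\Phi(y)-\Phi(\Pi y)|\le2\varepsilon$. Thus $\alpha(\Pi)\le2\varepsilon$, which gives (c).

Theorem 4 shows that (c) implies (d) for all sufficiently large $n$. For the remaining $n$, use singleton classes, for which $G=0$.

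Assume (d). Round each class centroid to a fixed finite subset of $\Delta$, with total variation error at most $\varepsilon$. Let $W$ consist of the arrays $g(c)$ for the rounded profiles $c$. Its size is bounded. By (2) and (16), every $g(p)$ is within $3\sqrt{mL\varepsilon}+L\varepsilon$ of $W$. By (1), $W$ is a centroid system whose accuracy is twice this number. This gives (b). ∎

## VI. CONCLUSIONS

For games satisfying A.1–A.2, a short public signal can nearly maximize the potential for all private preferences only if the common term has small centroid complexity. A random poll can then do the coordinator's work, with a sharp cube-root loss of accuracy. Under bounded influence, the same quantity governs the information needed for small average regret, and panel ECFP attains it up to the factors and change of accuracy in Theorem 3. If the number of actions is also fixed, bounded public information suffices precisely when the MCE for boundedly many classes approximate NE.

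The exponents in Theorems 3 and 4, and the powers of $\varepsilon$ in the poll sizes, are not claimed to be optimal. It remains open when a nearly smallest centroid system can be found and used efficiently.
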